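\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\vb}{\ve b}\newcommand{\vd}{\ve d}\newcommand{\vg}{\ve g}
\newcommand{\vo}{\ve o}\newcommand{\vp}{\ve p}\newcommand{\vt}{\ve t}
\newcommand{\vu}{\ve u}\newcommand{\vv}{\ve v}\newcommand{\vw}{\ve w}
\newcommand{\vx}{\ve x}\newcommand{\vy}{\ve y}\newcommand{\vz}{\ve z}
\newcommand{\vmu}{\ve\mu}\newcommand{\vtau}{\ve\tau}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
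\newcommand{\EEF}{\textsc{EEF--Allocation}}

\title{\textbf{Envy-Free and Efficient Allocation of Few Item Types\\
to Many Agents Using Small Menus}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study envy-free Pareto-efficient allocations of indivisible items of a fixed
number~$m$ of types to arbitrarily many agents with additive integer utilities,
where items may stay unallocated. Let $\Delta$ be the smaller of the largest
absolute utility and the largest item multiplicity. We prove that if such an
allocation exists, then there is one with only $O(\log^{m-1}\Delta)$ different
bundles, and that this bound is tight. From it we derive an algorithm whose
running time is $2^{O(\log^m\Delta)}$ times a polynomial. This is
quasi-polynomial as soon as the utilities or the multiplicities are encoded in
unary. Assuming the Exponential Time Hypothesis, the exponent~$m$ cannot be
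lowered below $m-5$ for any $m\ge6$, and for $m\ge7$ the problem with unary
utilities or unary multiplicities is neither polynomial-time solvable nor
NP-hard. If both are encoded in binary, then six item types suffice for
NP-hardness.\bigskip

\noindent\textbf{Keywords:} fair division; efficient envy-free allocation; high
multiplicity; quasi-polynomial time; integer hull; Exponential Time Hypothesis
\end{abstract}

\section{Introduction}

Many allocation tasks involve few kinds of resources and many recipients. A
computing center divides a handful of machine models among thousands of users,
and a relief agency divides a few kinds of supplies among a whole town. Such
tasks belong to \emph{high-multiplicity fair allocation}: there are $m$ types of
indivisible items, each available in many copies, and $n$ agents with additive
utilities. The classical goal is an allocation that is \emph{envy-free} (nobody
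prefers the bundle of somebody else) and \emph{Pareto-efficient} (nobody can gain
unless somebody loses). We call such allocations \emph{EEF}.

In general, deciding whether an EEF allocation exists is
$\Sigma_2^p$-complete~\cite{KBKZ09}. Bredereck, Kaczmarczyk, Knop, and
Niedermeier~\cite{BKKN23}, improving on~\cite{BKKN19}, decide an instance~$I$ in
$f(n+m)\cdot\poly(|I|)$ time, provided that the largest utility is
$2^{o(\log|I|)}$. Their parametric integer program has a variable for each pair
of an agent and an item type, so the method needs few item types \emph{and} few
agents. We ask what can be done when only the number of item types is small.

One might expect NP-hardness, because there are $n$ bundles to choose and each
pair of them is constrained by envy. However, the two requirements together
leave much less freedom than either one alone. Suppose that agents $a$ and~$b$
hold bundles $\vx,\vy\in\N^m$ and do not envy each other. Then $a$ weakly prefers
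$2\vx-\vy$ to~$\vx$, and $b$ weakly prefers $2\vy-\vx$ to~$\vy$. The two new
vectors again sum to $\vx+\vy$, and they are bundles whenever $\vx$ and $\vy$
agree up to a factor of two in every coordinate. In that case efficiency forces
both agents to be indifferent between $\vx$ and~$\vy$. So, apart from ties,
different bundles of an EEF allocation lie on different scales, and there are few
scales.

\paragraph{Our Contribution}
Fix the number $m$ of item types and let $\Delta$ be the smaller of the largest
absolute utility and the largest multiplicity. We use the model
of~\cite{BKKN23}, in which utilities are additive and integral and items may stay
unallocated. Neither the number of agents nor the number of different utility
functions is restricted. Hidden constants and degrees of polynomials depend
on~$m$.

First, we prove a structural result. Every utility profile of an EEF allocation
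is attained by an EEF allocation in which all agents choose from a \emph{menu} of
$O(\log^{m-1}\Delta)$ bundles (Theorem~\ref{thm:menu}). This bound is tight for
every~$m$ (Theorem~\ref{thm:tight}).

Second, we find an EEF allocation, or report that there is none, in
$2^{O(\log^m\Delta)}\cdot\poly(|I|)$ time (Theorem~\ref{thm:algo}). This is
quasi-polynomial if the items are listed one by one, however large the utilities
are. It is also quasi-polynomial for binary multiplicities and polynomially
bounded utilities, which includes the range of values treated in~\cite{BKKN23}.

Third, we show that this type of running time is inherent. For $m\ge6$, the
Exponential Time Hypothesis (ETH) excludes the running time
$2^{o(\log^{m-5}\Delta)}\cdot\poly(|I|)$, and the problem is NP-hard if utilities
and multiplicities are both binary (Theorem~\ref{thm:hard}). Under ETH we thus
determine the optimal exponent of $\log\Delta$ up to an additive five. It follows
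that, under ETH and for $m\ge7$, the problem with at least one unary encoding is
NP-intermediate (Corollary~\ref{cor:intermediate}).

\subsection{Related Work}

We discuss fair allocation first and then the sources of our techniques.

\paragraph{Efficient and Envy-Free Allocations with Few Types.}
The complexity of EEF allocations was investigated by Bouveret and
Lang~\cite{BL08} and de Keijzer et al.~\cite{KBKZ09}. Bu and Tao~\cite{BT26}
recently showed that $\Sigma_2^p$-completeness persists for a constant number of
agents, and also for utilities in $\{0,1,2\}$; the number of item types is
unbounded in these results. Bliem et al.~\cite{BBN16} proved fixed-parameter
tractability for the total number of items and raised the question that led
to~\cite{BKKN19,BKKN23}.

Few item types have also been studied for other solution concepts. Nguyen and
Rothe~\cite{NR23} combine efficiency with criteria such as proportionality and
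max-min fairness, which do not compare one agent's bundle with another's.
Gorantla et al.~\cite{GMV23} give conditions under which complete envy-free
allocations exist. The algorithm closest in scope to ours is due to Dementiev et
al.~\cite{DPS26}. For $N$ items of three types it finds a complete envy-free
allocation in $(nN)^{O(\sqrt n)}$ time. It does not address Pareto-efficiency,
which is the requirement that makes our menus small.

\paragraph{Integer Points in Polyhedra.}
Reflecting lattice points inside dyadic boxes is how Shevchenko~\cite{She81} and
Hayes and Larman~\cite{HL83} bounded the number of vertices of integer hulls.
Morgan~\cite{Mor91} and Cook et al.~\cite{CHKM92} saved one logarithmic factor;
see the survey~\cite{Zol06}. In our setting no polyhedron with few facets is
given, and Pareto-efficiency takes its place. Averaging two points of equal
parity is due to Eisenbrand and Shmonin~\cite{ES06}. Goemans and
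Rothvoss~\cite{GR20} use related ideas for bin packing. Short improving steps for
allocations appear in~\cite{BKKN19}; we obtain them from the Steinitz lemma, in
the manner of Eisenbrand and Weismantel~\cite{EW20}.

Our lower bounds use units of totally real number fields, with which
Morgan~\cite{Mor91} and B\'ar\'any, Howe, and Lov\'asz~\cite{BHL92} built integer
hulls with many vertices. We turn this construction into a single knapsack
constraint by a perturbation in the style of Paz and Schnorr~\cite{PS87}. The
knapsack then simulates a variant of envy-freeness on a network~\cite{BKN22}. Our
embedding of graphs into grids is a version of the cube wiring of de Berg et
al.~\cite{BBKMZ20}.

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation and quotes known tools.
Section~\ref{sec:prep} establishes the structure of EEF allocations, and
Section~\ref{sec:algo} turns it into an algorithm. Section~\ref{sec:lower}
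contains the lower bounds. Section~\ref{sec:general} treats items that must be
allocated and non-additive utilities. We conclude in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

We write $\N=\{0,1,\dots\}$ and $[n]=\{1,\dots,n\}$. Logarithms are binary,
$\ve e_i$ is the $i$-th unit vector, and norms and distances refer to the maximum
norm unless stated otherwise. The number $m$ of item types is a constant
throughout.

\subsection{Allocations, Menus, and Profiles}

There are $\mu_i$ items of type $i\in[m]$, and each agent $a\in[n]$ has a utility
vector $\vu_a\in\Z^m$. A \emph{bundle} is a vector $\vy\in\N^m$, and $a$ values
it at $\vu_a\cdot\vy$. An \emph{allocation} $\vx=(\vx_1,\dots,\vx_n)$ consists of
bundles whose \emph{leftover} $\vx_0=\vmu-\sum_{a\in[n]}\vx_a$ is non-negative.
Its \emph{menu} is the set $\{\vx_1,\dots,\vx_n\}$, and its \emph{profile} is the
vector $(\vu_a\cdot\vx_a)_{a\in[n]}$.

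\begin{definition}
An allocation $\vx$ is \emph{envy-free} if $\vu_a\cdot\vx_a\ge\vu_a\cdot\vx_b$
for all $a,b\in[n]$. It is \emph{dominated} by an allocation $\vx'$ if
$\vu_a\cdot\vx'_a\ge\vu_a\cdot\vx_a$ for all $a\in[n]$, with at least one strict
inequality. It is \emph{Pareto-efficient} if no allocation dominates it.
\end{definition}

Whether an allocation is Pareto-efficient depends only on its profile. We study
the following problem.

\begin{center}
\begin{tabular}{@{}l p{0.76\textwidth}@{}}
\multicolumn{2}{@{}l}{\EEF}\\
\emph{Input:} & Multiplicities $\vmu\in\N^m$ and utility vectors
$\vu_1,\dots,\vu_n\in\Z^m$.\\
\emph{Question:} & Is some allocation both envy-free and Pareto-efficient?
\end{tabular}
\end{center}

Numbers are encoded in binary unless we say otherwise, and $|I|$ is the length of
instance~$I$. We put
\[
U=\max\bigl\{2,\max_a\|\vu_a\|\bigr\},\qquad M=\max\{2,\|\vmu\|\},\qquad
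\Delta=\min\{U,M\}.
\]

\subsection{Exponential Time Hypothesis}

ETH asserts that for some $\varepsilon>0$, \textsc{3-SAT} with $\nu$ variables
cannot be solved in $O(2^{\varepsilon\nu})$ time. It implies that the NP-complete
\textsc{Vertex Cover} problem, on graphs with $N$ edges and no isolated vertices,
cannot be solved in $2^{o(N)}$ time~\cite{IPZ01}.

\subsection{Known Tools}

Integer linear programs with a constant number of variables are solvable in
polynomial time~\cite{Len83}. We also use the standard fact that $h$ rational
affine functions on $\R^q$ realize $(h+1)^{O(q)}$ sign vectors in $\{-,0,+\}^h$.
For constant~$q$ these can be listed in polynomial time, by adding one function
at a time and testing realizability by linear programming.

\begin{proposition}[Steinitz lemma~\cite{GS80}]\label{prop:steinitz}
Vectors in $\R^m$ of norm at most $\gamma$ that sum to zero can be ordered so
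that every prefix sum has norm at most $m\gamma$.
\end{proposition}

\begin{proposition}[\cite{ACG94}]\label{prop:routing}
Put one pebble on each vertex of the grid graph $[s]^q$. Every permutation of the
pebbles can be realized in at most $(2q-1)s$ rounds, each of which swaps pebbles
along the edges of a matching. The rounds can be computed in time polynomial in
the size of the grid.
\end{proposition}

Proposition~\ref{prop:routing} combines the constructive bounds
$\mathrm{rt}(P_s)\le s$ and
$\mathrm{rt}(G\times G')\le2\,\mathrm{rt}(G)+\mathrm{rt}(G')$ of~\cite{ACG94} on
the routing numbers of paths and Cartesian products.

\section{Preparation for the Algorithm}\label{sec:prep}

The argument from the introduction counts scales up to~$M$. To replace $M$
by~$\Delta$, we show that all amounts above a threshold $\Gamma$ behave as a
single scale. Let
\[
\gamma=m!\,U^{m-1}\qquad\text{and}\qquad
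\Gamma=\min\bigl\{M+1,\ \gamma(2m\gamma+1)^m\bigr\}=\Delta^{O(1)}.
\]
A coordinate of a bundle is \emph{large} if it is at least~$\Gamma$. Note that an
allocation can have a large coordinate only if $\Gamma\le M$, and then
$\gamma\le\Gamma$. The \emph{truncation} of a bundle replaces every large
coordinate by~$\Gamma$.

Let $\mathcal C=\{\ve e_1,\dots,\ve e_m,\vu_1,\dots,\vu_n\}$. A \emph{piece} of
$\vd\in\Z^m$ is a vector $\vg\in\Z^m$ such that $\ve c\cdot\vg$ lies weakly
between $0$ and $\ve c\cdot\vd$ for every $\ve c\in\mathcal C$.

\begin{lemma}\label{lem:pieces}
Every $\vd\in\Z^m$ is a sum of pieces of $\vd$ of norm at most~$\gamma$.
\end{lemma}

\begin{proof}
Consider the cone of all $\vg\in\R^m$ that satisfy, for each $\ve c\in\mathcal
C$, the inequality $\ve c\cdot\vg\ge0$ if $\ve c\cdot\vd\ge0$ and the inequality
$\ve c\cdot\vg\le0$ if $\ve c\cdot\vd\le0$. It contains $\vd$ and lies in an
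orthant. By Cramer's rule its extreme rays are spanned by integral vectors of
norm at most $(m-1)!\,U^{m-1}$. By Carath\'eodory's theorem,
$\vd=\sum_j\lambda_j\ve h_j$ for at most $m$ such vectors $\ve h_j$ and
$\lambda_j\ge0$. Take $\lfloor\lambda_j\rfloor$ copies of each $\ve h_j$ together
with the integral vector $\sum_j(\lambda_j-\lfloor\lambda_j\rfloor)\ve h_j$.
These vectors have norm at most $\gamma$. They lie in the cone and sum to $\vd$,
so they are pieces.
\end{proof}

\begin{lemma}\label{lem:trunc}
Whether an allocation $\vx$ is Pareto-efficient depends only on the truncations
of $\vx_0,\vx_1,\dots,\vx_n$. It can be tested in
$\Delta^{O(1)}\cdot\poly(|I|)$ time.
\end{lemma}

\begin{proof}
Put $\vu_0=\ve 0$. The allocation is dominated if and only if there are
$\vd_0,\dots,\vd_n\in\Z^m$ with sum zero such that $\vx_a+\vd_a\ge\ve 0$ and
$\vu_a\cdot\vd_a\ge0$ for all~$a$, and $\vu_a\cdot\vd_a>0$ for some~$a$. We claim
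that these vectors can be chosen so that the sum of every subfamily has norm at
most~$\Gamma$.

This is automatic if $\Gamma=M+1$. Otherwise, split each $\vd_a$ by
Lemma~\ref{lem:pieces}. If more than $(2m\gamma+1)^m$ pieces sum to zero, then
two prefix sums coincide in the order of Proposition~\ref{prop:steinitz}, so the
family splits into two smaller families with sum zero. Hence all pieces can be
partitioned into families of size at most $(2m\gamma+1)^m$ with sum zero. One
family contains a piece $\vg$ of some $\vd_a$ with $\vu_a\cdot\vg>0$. Keeping
only the pieces in this family proves the claim.

For $\|\vd_a\|\le\Gamma$, the condition $\vx_a+\vd_a\ge\ve 0$ depends only on the
truncation of~$\vx_a$. To search for the vectors, use dynamic programming over
$a=0,\dots,n$. A state consists of the prefix sum in $[-\Gamma,\Gamma]^m$ and one
bit recording whether some agent has gained.
\end{proof}

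The next lemma is the point at which fairness and efficiency interact.

\begin{lemma}\label{lem:reflect}
Let $\vx$ be an EEF allocation, let $a,b\in[n]$, and let $\vg$ be a piece of
$\vx_a-\vx_b$ with $|g_i|\le\min\{x_{a,i},x_{b,i}\}$ for all~$i$. Then
$\vu_a\cdot\vg=\vu_b\cdot\vg=0$.
\end{lemma}

\begin{proof}
Envy-freeness gives $\vu_a\cdot(\vx_a-\vx_b)\ge0\ge\vu_b\cdot(\vx_a-\vx_b)$, and
hence $\vu_a\cdot\vg\ge0\ge\vu_b\cdot\vg$. Giving $\vx_a+\vg$ to $a$ and
$\vx_b-\vg$ to~$b$ yields an allocation in which nobody loses. By efficiency,
nobody gains.
\end{proof}

To deal with ties, call an EEF allocation \emph{balanced} if it minimizes
$\sum_{a\in[n]}\|\vx_a\|_2^2$ among all EEF allocations with the same profile.
Every profile of an EEF allocation is the profile of a balanced one.

\begin{theorem}\label{thm:menu}
For every fixed $m$, the menu of every balanced EEF allocation has at most
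$K=O(\log^{m-1}\Delta)$ bundles, regardless of the number of agents.
\end{theorem}

\begin{proof}
Let $\vx$ be balanced. Call a set of agents a \emph{block} if each of its members
is indifferent between all bundles held by members of the set.

\emph{A block holds at most $2^m$ different bundles.} Otherwise two members $a,b$
hold different bundles that are congruent modulo~$2$. Give $(\vx_a+\vx_b)/2$ to
both. The profile is unchanged, so efficiency is preserved. No agent values the
new bundle above both old ones, so no envy arises. The sum of squares decreases,
which is a contradiction.

\emph{Agents with the same levels form a block.} Define the \emph{level} of
$z\in\N$ to be $0$ if $z=0$, to be $1+\lfloor\log z\rfloor$ if $1\le z<\Gamma$,
and to be $\infty$ if $z\ge\Gamma$. There are $O(\log\Delta)$ levels. Suppose
that $\vx_a$ and $\vx_b$ have the same level in each coordinate, and split
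$\vx_a-\vx_b$ by Lemma~\ref{lem:pieces}. In a coordinate $i$ of finite level,
each piece $\vg$ satisfies
$|g_i|\le|x_{a,i}-x_{b,i}|\le\min\{x_{a,i},x_{b,i}\}$. In a large coordinate it
satisfies $|g_i|\le\gamma\le\Gamma\le\min\{x_{a,i},x_{b,i}\}$. So
Lemma~\ref{lem:reflect} applies to all pieces, and both agents are indifferent
between $\vx_a$ and~$\vx_b$.

\emph{The agents are covered by $O(\log^{m-1}\Delta)$ blocks.} Divide them into
at most $3^m$ groups according to the sign vector of~$\vu_a$. Fix a non-empty
group and let $r_i$ be the largest number of items of type~$i$ held by a member.
By efficiency nobody holds an item that she values negatively. Hence
$u_{a,i}\ge0$ for all members $a$ and all $i$ with $r_i>0$. If
$\vu_a\cdot\ve r=0$ for one member, then all members value all these types at
zero, and the group is a block. Otherwise envy-freeness gives, for each
member~$a$,
\[
\vu_a\cdot\vx_a\ \ge\ \max_i u_{a,i}r_i\ \ge\ \vu_a\cdot\ve r/m\ >\ 0 .
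\]
Thus $0<r_i/m\le x_{a,i}\le r_i$ for some~$i$. There are $m$ choices for $i$,
then $O(1)$ choices for the level of $x_{a,i}$, and $O(\log\Delta)$ choices for
each of the other $m-1$ levels.
\end{proof}

Large coordinates have too many possible values to be enumerated. The last lemma
of this section shows that they cluster around a constant number of vectors. Put
$D=(m\Gamma+1)\Gamma$.

\begin{lemma}\label{lem:cluster}
If two agents' bundles $\vx_a,\vx_b$ in a balanced EEF allocation have the same
set $S$ of large coordinates, then $\|\vx_a-\vx_b\|\le D$.
\end{lemma}

\begin{proof}
Let $\vd=\vx_a-\vx_b$ and suppose that $|d_i|>D$. Then $i\in S$ and
$\gamma\le\Gamma$. Split $\vd$ by Lemma~\ref{lem:pieces}. More than $m\Gamma+1$
pieces are non-zero in coordinate~$i$. At most $m\Gamma$ pieces are non-zero
outside~$S$, since $|d_j|<\Gamma$ for $j\notin S$. So some piece $\vg$ vanishes
outside $S$ and has $0<|g_i|<|d_i|$. Lemma~\ref{lem:reflect} gives
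$\vu_a\cdot\vg=\vu_b\cdot\vg=0$.

Give $\vx_a-\vg$ to $a$ and $\vx_b+\vg$ to~$b$. Each coordinate of a new bundle,
and its value to each agent, lies between the corresponding numbers for $\vx_a$
and~$\vx_b$. We therefore obtain an EEF allocation with the same profile. The sum
of squares changes by $-2\,\vg\cdot(\vd-\vg)$. This is negative, because $\vg$
and $\vd-\vg$ lie in a common orthant and are both non-zero in coordinate~$i$.
Hence the allocation was not balanced.
\end{proof}

\section{Finding EEF--Allocations via Small Menus}\label{sec:algo}

Once the menu is known, the utility of each agent is known too: she gets a bundle
that she likes best in it. We therefore search over menus.

\begin{theorem}\label{thm:algo}
For every fixed $m$ there is an algorithm that, given an instance $I$ of \EEF{}
with $m$ item types, finds an EEF allocation or reports that none exists in
\[
2^{O(\log^m\Delta)}\cdot\poly(|I|)
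\]
time. In particular, if the utilities or the multiplicities are encoded in unary,
then the running time is $2^{O(\log^m|I|)}$.
\end{theorem}

\subsection{Proving the result}

An \emph{entry} is a pair $(S,\vo)$ of a set $S\subseteq[m]$ and an \emph{offset}
$\vo\in\Z^m$ with $\|\vo\|\le D$ and $0\le o_i<\Gamma$ for $i\notin S$. For each
$S$ we introduce an unknown \emph{base} $\vb_S\in\Z^m$ that vanishes outside~$S$.
The entry $(S,\vo)$ stands for the bundle $\vb_S+\vo$.

Every balanced EEF allocation can be written in this way with at most $K$
entries, where $S$ is the set of large coordinates of the bundle. Indeed, for
each set $S$ that occurs, take one bundle with this set and let $\vb_S$ be its
restriction to~$S$. Then apply Lemma~\ref{lem:cluster} and
Theorem~\ref{thm:menu}.

\paragraph{The Guess.}
We try all possibilities for the following data:
\begin{enumerate}[label=(\alph*),leftmargin=6ex]
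\item a non-empty set $\mathcal E$ of at most $K$ entries;
\item for each $S$, the number $n_S$ of agents whose entry has first
component~$S$, and the sum $\ve s\in[-nD,nD]^m$ of the offsets of all agents;
\item the truncation of the leftover;
\item the signs of the affine functions
$\vu_a\cdot(\vb_S+\vo-\vb_{S'}-\vo')$ of the bases, for all $a\in[n]$ and
$(S,\vo),(S',\vo')\in\mathcal E$.
\end{enumerate}
There are $\Delta^{O(K)}=2^{O(\log^m\Delta)}$ choices for~(a), and
$(n\Delta)^{O(1)}$ choices for (b) and~(c). In~(d) there are at most $nK^2$
functions of at most $m2^m$ variables, and we try only the $(nK+1)^{O(1)}$ sign
vectors that are realizable over the reals. The signs tell us which entries are
the \emph{favorites} of each agent, that is, which she likes best
in~$\mathcal E$.

\paragraph{The Assignment and the Bases.}
We first look for an assignment $\pi$ of a favorite entry to each agent that is
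consistent with~(b). Dynamic programming over the agents finds one if it exists.
Its states are the partial counts and the partial sum of offsets, so there are
$(n\Delta)^{O(1)}$ of them.

Next we look for integral bases such that $b_{S,i}+o_i\ge\Gamma$ for all
$(S,\vo)\in\mathcal E$ and $i\in S$, the vector $\vmu-\sum_Sn_S\vb_S-\ve s$ is
non-negative and has the truncation~(c), and the signs~(d) are correct. This is
an integer linear program with a constant number of variables.

If both searches succeed, then the assignment and the bases define an allocation
$\vx(\pi,\vb)$. It is envy-free because every agent gets a favorite. We test it
by Lemma~\ref{lem:trunc} and output it if it is Pareto-efficient. If no guess
leads to an output, we report that there is no EEF allocation. The total running
time is as claimed.

\paragraph{Correctness.}
Every output is EEF. Conversely, let $\vx(\pi^*,\vb^*)$ be a balanced EEF
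allocation and consider the guess that describes it. Both searches succeed,
although they may return some other $\pi$ and~$\vb$. By~(b), $\vx(\pi,\vb^*)$ has
the same leftover as $\vx(\pi^*,\vb^*)$, so it is an allocation. Both give every
agent a favorite, so they have the same profile, and $\vx(\pi,\vb^*)$ is
Pareto-efficient. Finally, $\vx(\pi,\vb)$ and $\vx(\pi,\vb^*)$ agree in the
truncation of each agent's bundle and of the leftover. By Lemma~\ref{lem:trunc},
$\vx(\pi,\vb)$ is Pareto-efficient. This proves Theorem~\ref{thm:algo}.\qed

\section{Lower Bounds via Knapsack Polytopes}\label{sec:lower}

We now show that Theorem~\ref{thm:menu} is tight and that Theorem~\ref{thm:algo}
is close to optimal.

\begin{theorem}\label{thm:tight}
For every fixed $m\ge2$ and every $L\ge1$, there is a yes-instance with $m$ item
types, positive utilities, and $U,M\le2^{O(L)}$ in which every EEF allocation has
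at least $L^{m-1}$ different bundles.
\end{theorem}

\begin{theorem}\label{thm:hard}
Fix $m\ge6$ and consider \EEF{} with $m$ item types and non-negative utilities.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=6ex]
\item With binary utilities and multiplicities, the problem is NP-hard.
\item Under ETH, it has no algorithm running in
$2^{o(\log^{m-5}\Delta)}\cdot\poly(|I|)$ time.
\item Under ETH and for $m\ge7$, it has no algorithm running in
$2^{o(\log^{m-5}|I|)}$ time, even if all numbers are encoded in unary.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:intermediate}
Assume ETH and fix $m\ge7$. If the utilities or the multiplicities are encoded in
unary, then \EEF{} with $m$ item types is in NP, but it is neither in P nor
NP-hard.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:trunc} gives membership in NP, and Theorem~\ref{thm:hard}(iii)
excludes membership in~P. If the problem were NP-hard, then
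Theorem~\ref{thm:algo} would solve \textsc{3-SAT} in quasi-polynomial time.
\end{proof}

\subsection{A knapsack that contains a grid}

Both theorems rest on one budget set with many optimal bundles. These bundles are
indexed by a grid, and the loss from taking one of them instead of another
depends only on the difference of their indices.

\begin{lemma}\label{lem:knapsack}
Fix $d\ge2$ and let $k=d-1$. There is a function $\varphi\colon\Z^k\to\N$ that
vanishes exactly at~$0$, satisfies $\varphi(\alpha)\to\infty$ as
$\|\alpha\|\to\infty$, and has the following property. Given $L$, one can compute
in $\poly(L)$ time a number $T$ and $d$-dimensional vectors $\vp$, $\vv_\alpha$,
$\vw_\alpha$ for $\alpha\in[L]^k$, all consisting of positive integers bounded by
$2^{O(L)}$, such that
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=6ex]
\item $\vw_\alpha$ is the unique maximizer of $\vv_\alpha\cdot\vy$ over
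$X=\{\vy\in\N^d:\vp\cdot\vy\le T\}$, and
\item $\vv_\alpha\cdot(\vw_\alpha-\vw_\beta)=\varphi(\beta-\alpha)$ for all
$\alpha,\beta\in[L]^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a totally real number field of degree~$d$ and identify its ring of integers
with $\Z^d$ by an integral basis. Its embeddings $\sigma_1,\dots,\sigma_d$ extend
to linearly independent linear forms on $\R^d$, so
$\|\xi\|_\sigma=\max_j|\sigma_j(\xi)|$ is a norm. For $\xi\in\Z^d$ the trace
$\Tr(\xi)=\sum_j\sigma_j(\xi)$ is an integer, and
\begin{equation}\label{eq:norm}
\prod_{j=1}^d|\sigma_j(\xi)|\ge1\qquad\text{if }\xi\ne0 .
\end{equation}
By Dirichlet's unit theorem there are $k$ multiplicatively independent units. Let
$\eta_1,\dots,\eta_k$ be their squares and put
$\eta^\alpha=\prod_i\eta_i^{\alpha_i}$. The numbers $\sigma_j(\eta^\alpha)$ are
positive and have product~$1$. Define
\[
\varphi(\alpha)=\Tr(\eta^\alpha)-d .
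\]
By the inequality of arithmetic and geometric means, $\varphi(\alpha)\ge0$, with
equality exactly for $\alpha=0$. The $\eta^\alpha$ are distinct lattice points
and $\|\eta^\alpha\|_\sigma\le\Tr(\eta^\alpha)$, so $\varphi$ tends to infinity.

Choose an integer $R=2^{O(L)}$ with $1/R\le\sigma_j(\eta^\alpha)\le R$ for all
$j$ and all $\alpha\in[L]^k$. Let $\delta=(2dR)^{-d-1}$.

\emph{Integral approximations of the embeddings.} We construct an integer
$B\ge4R$ and integral linear forms $\lambda,\ell_1,\dots,\ell_d$ such that
$(\lambda,\ell_1,\dots,\ell_{d-1})$ is unimodular and
\begin{equation}\label{eq:approx}
|\ell_j(\xi)-B\sigma_j(\xi)|\le\delta B\|\xi\|_\sigma
\qquad\text{for all }j\in[d]\text{ and }\xi\in\R^d .
\end{equation}
Round the coefficients of $B_1\sigma_1,\dots,B_1\sigma_d$ to obtain the rows
$A_j$ of an integral matrix~$A$. For a sufficiently large integer $B_1=2^{O(L)}$
we have $B_1\ge4R$ and
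$|A_j\xi-B_1\sigma_j(\xi)|\le\delta B_1\|\xi\|_\sigma/2$. In particular, $A$ is
non-singular. Write $A=HV$ with $H$ in lower triangular Hermite normal form and
$V$ unimodular. The entries of $H$ are at most $|\det A|$, so those of $V$ are
bounded by $2^{O(L)}$. Let $F$ have ones in the positions $(j,j+1)$ and zeros
elsewhere. Let $\ell_1,\dots,\ell_d$ be the rows of
\[
(B_2H+F)V=B_2A+FV,
\]
and let $\lambda$ be the first row of~$V$. For a sufficiently large integer
$B_2=2^{O(L)}$, condition~\eqref{eq:approx} holds with $B=B_1B_2$. The row
$(1,0,\dots,0)$ followed by the first $d-1$ rows of $B_2H+F$ forms a lower
triangular matrix with unit diagonal. This gives unimodularity.

\emph{The knapsack.} Write $\ell_d=c\lambda+\sum_{j=1}^{d-1}c_j\ell_j$ with
integral coefficients. By~\eqref{eq:approx} the forms $\ell_1,\dots,\ell_d$ are
independent, so $c\ne0$. Put $C=1+\max_j|c_j|$ and
$\ell_0=-\sgn(c)\lambda-C\sum_{j=1}^{d-1}\ell_j$. Then
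$(\ell_0,\dots,\ell_{d-1})$ is unimodular and
\[
\ell_d=-\sum_{j=0}^{d-1}p_j\ell_j,\qquad\text{where }p_0=|c|>0\text{ and }
p_j=|c|C-c_j>0\text{ for }j\ge1.
\]
Choose an integer $T_0=2^{O(L)}$ with $\ell_0(\eta^\alpha)+T_0\ge1$ for all
$\alpha\in[L]^k$. The map
\[
\xi\ \longmapsto\ \vy(\xi)=\bigl(\ell_0(\xi)+T_0,\ \ell_1(\xi)-1,\ \dots,\
\ell_{d-1}(\xi)-1\bigr)
\]
is an affine bijection of~$\Z^d$. With $\vp=(p_0,\dots,p_{d-1})$ and
$T=p_0T_0-\sum_{j=1}^{d-1}p_j-1$ we have $T-\vp\cdot\vy(\xi)=\ell_d(\xi)-1$.
Therefore $\vy(\xi)\in X$ if and only if $\ell_0(\xi)\ge-T_0$ and
$\ell_j(\xi)\ge1$ for all $j\in[d]$.

Let $\vw_\alpha=\vy(\eta^\alpha)$. For $j\in[d]$, condition~\eqref{eq:approx}
gives $\ell_j(\eta^\alpha)\ge B(1/R-\delta R)\ge B/(2R)\ge2$. So $\vw_\alpha$
lies in $X$ and has positive coordinates. Let $\vv_\alpha\in\Z^d$ be the linear
part of the affine function $\vy(\xi)\mapsto-\Tr(\xi\eta^{-\alpha})$. Then (ii)
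holds by definition.

\emph{Optimality.} Suppose that $\vy(\xi)\in X$ and
$\Tr(\xi\eta^{-\alpha})\le d$. For~(i) we must show that $\xi=\eta^\alpha$. Since
$\ell_j(\xi)\ge1$, we have $\xi\ne0$ and $\sigma_j(\xi)>-\delta\|\xi\|_\sigma$ for
all~$j$. In particular, some $\sigma_j(\xi)$ equals $\|\xi\|_\sigma$. Thus
\[
d\ \ge\ \sum_j\frac{\sigma_j(\xi)}{\sigma_j(\eta^\alpha)}\ \ge\
\Bigl(\frac1R-d\delta R\Bigr)\|\xi\|_\sigma\ \ge\ \frac{\|\xi\|_\sigma}{2R}.
\]
It follows that $\|\xi\|_\sigma\le2dR$ and $\delta\|\xi\|_\sigma^d<1$.
Now~\eqref{eq:norm} yields
$|\sigma_j(\xi)|\ge\|\xi\|_\sigma^{1-d}>\delta\|\xi\|_\sigma$, so every
$\sigma_j(\xi)$ is positive. The $d$ positive numbers
$\sigma_j(\xi\eta^{-\alpha})$ have sum at most $d$ and product at least~$1$.
Hence they all equal~$1$, and $\xi=\eta^\alpha$.

Since $\vw_\alpha$ minus any unit vector lies in $X$, statement~(i) shows that
$\vv_\alpha$ is positive. The field and $d$ are fixed, so all numbers above have
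$O(L)$ bits and can be computed in $\poly(L)$ time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Apply Lemma~\ref{lem:knapsack} with $d=m$, and call $\vp\cdot\vy$ the
\emph{price} of~$\vy$. Without changing $X$, decrease $T$ until some $\vz\in X$
has price~$T$. Create one agent with utility $\vv_\alpha$ for each
$\alpha\in[L]^{m-1}$, and $n'=L^{m-1}T+1$ \emph{price agents} with utility~$\vp$.
Let $\vmu=n'\vz+\sum_\alpha\vw_\alpha$. Let $\vx^*$ give $\vw_\alpha$ to
agent~$\alpha$ and $\vz$ to each price agent.

In $\vx^*$ everybody holds a best bundle of $X$, so there is no envy. Consider an
allocation in which nobody is worse off. Each price agent has a bundle of price
at least~$T$. Each agent $\alpha$ has either $\vw_\alpha$ or a bundle of price
above~$T$. The total price cannot increase, so nobody gains. Hence $\vx^*$ is
EEF.

Now let $\vx$ be any EEF allocation. If some agent's bundle had price at least
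$T+1$, then so would the bundles of all price agents. This is impossible, as
$n'(T+1)>\vp\cdot\vmu$. So all bundles lie in~$X$, and everybody weakly
prefers~$\vx^*$. By efficiency each agent $\alpha$ holds $\vw_\alpha$. These
bundles are distinct by Lemma~\ref{lem:knapsack}(ii).
\end{proof}

\subsection{Proving hardness}

Fix $m\ge6$, and let $d=m-3$ and $k=d-1\ge2$. We use $d+1$ item types to place
the agents in the grid $[L]^k$ so that envy fades with distance. The other two
types, called red and blue \emph{tokens}, encode a \textsc{Vertex Cover} instance
drawn in this grid.

\paragraph{Placing Agents in the Grid.}
A \emph{token instance} has $Z$ red and $Z$ blue tokens. Each agent $a$ has a
\emph{site} $\alpha_a\in[L]^k$ and values $\vtau_a\in\N^2$ for red and blue,
in this order. Several agents may share a site. An allocation $(\vt_a)_a$ of
tokens is \emph{good} if it is Pareto-efficient for the values $\vtau_a$ and
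\begin{equation}\label{eq:local}
\vtau_a\cdot\vt_a\ \ge\ \vtau_a\cdot\vt_b-2\varphi(\alpha_b-\alpha_a)
\qquad\text{for all agents }a,b .
\end{equation}

\begin{lemma}\label{lem:simulate}
Given a token instance with $\poly(L)$ agents and numbers bounded by $2^{O(L)}$,
one can construct in $\poly(L)$ time an instance of \EEF{} with $m$ item types,
non-negative utilities, and $U,M\le2^{O(L)}$ that is a yes-instance if and only
if a good token allocation exists.
\end{lemma}

\begin{proof}
Use the data of Lemma~\ref{lem:knapsack}. A bundle $(\vy,f,\vt)$ consists of
items $\vy$ of the $d$ knapsack types, $f$ items of a filler type, and
tokens~$\vt$. Its \emph{price} is $\vp\cdot\vy+f$. The \emph{target} of agent $a$
is $(\vw_{\alpha_a},T-\vp\cdot\vw_{\alpha_a})$, which has price~$T$. The supply
of the first $d+1$ types is the sum of all targets. Agent $a$ has the utility
\[
\Omega\cdot(\vp\cdot\vy+f)+2\,\vv_{\alpha_a}\cdot\vy+\vtau_a\cdot\vt .
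\]
Here the integer $\Omega=2^{O(L)}$ exceeds, for each agent, the value of the last
two terms on the entire supply. Thus everybody strictly prefers a bundle of
higher price to one of lower price.

In an EEF allocation, all items of the first $d+1$ types are allocated and all
bundles have the same price. This price is~$T$, so all knapsack parts lie in~$X$.
Giving everybody her target and leaving the tokens in place hurts nobody, and it
helps every agent who does not hold her target. Hence all agents hold their
targets. By Lemma~\ref{lem:knapsack}(ii), envy-freeness is then
exactly~\eqref{eq:local}. A Pareto improvement of the tokens would improve the
whole allocation, so the token allocation is good.

Conversely, combine a good token allocation with the targets. The result is
envy-free. A dominating allocation would give everybody price at least $T$, and
therefore exactly~$T$. Its knapsack parts would lie in $X$ and be no better than
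the targets. So its token part would dominate the good token allocation, which is
impossible.
\end{proof}

\paragraph{Drawing the Graph.}
A \emph{wire} is a set of sites that is connected in the grid graph.

\begin{lemma}\label{lem:wires}
Fix $k\ge2$ and an integer $r\ge1$. Given a graph with $N$ edges and no isolated
vertices, one can compute in polynomial time an integer $\ell=O(N^{1/(k-1)})$ and
wires $W_v,W_e\subseteq[\ell]^k$ for all vertices $v$ and edges $e$ with the
following properties. Any two vertex wires are at distance at least~$r$, any two
edge wires are at distance at least~$r$, and for each edge $e=uv$ the wire $W_e$
meets both $W_u$ and~$W_v$.
\end{lemma}

An edge wire is allowed to meet further vertex wires.

\begin{proof}
It suffices to treat $r=1$. Afterwards we scale by $r$ and replace each grid edge
inside a wire by a straight path. For $k=2$, take distinct rows of $[2N]^2$ for
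the vertices and distinct columns for the edges.

Let $k\ge3$, $q=k-1$, and $s=\lceil(2N)^{1/q}\rceil$. Fix a Hamiltonian path of
the grid $[s]^q$, and create a pebble for each of the $2N$ incidences of a vertex
and an edge. In the initial position the pebbles of each vertex are consecutive
on the path. In the final position the two pebbles of each edge are consecutive.
After filling empty places with dummy pebbles, Proposition~\ref{prop:routing}
leads from one position to the other in $O(s)$ rounds.

Stretch $[s]^q$ and the path by a factor of three, and use the $k$-th coordinate
as height. Each round leads from some height $h$ to height $h+3$. A pebble that
is not swapped goes straight up. For a swap between the places $\vz$ and
$\vz'=\vz+3\ve e_i$, pick $j\in[q]\setminus\{i\}$. The pebble at $\vz$ rises to
height $h+2$, moves straight to $\vz'$, and rises to height $h+3$. The pebble at
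$\vz'$ rises to height $h+1$, steps to $\vz'+\ve e_j$, moves straight to
$\vz+\ve e_j$, rises to height $h+3$, and steps to~$\vz$. These two tracks are
disjoint. Horizontally they stay within distance one of $\{\vz,\vz'\}$, so they
also avoid all other tracks.

Let $W_v$ be the part of the path spanned by the pebbles of $v$ in the bottom
layer. Let $W_e$ consist of the tracks of the two pebbles of $e$, joined along
the path in an extra top layer.
\end{proof}

\paragraph{The Token Instance.}
Let $(G,\kappa)$ be an instance of \textsc{Vertex Cover}, where $G$ has $N\ge1$
edges, no isolated vertices, and at least $\kappa$ vertices. Let
$\rho=\max_{i}\max\{\varphi(\ve e_i),\varphi(-\ve e_i)\}\ge1$. Fix a constant $r$
with $\varphi(\alpha)>\rho$ whenever $\|\alpha\|\ge r$, and call two sites
\emph{far} if their distance is at least~$r$. Apply Lemma~\ref{lem:wires}.

Orient each edge arbitrarily. For $e=(u,v)$, choose a \emph{start} in
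$W_e\cap W_u$ and an \emph{end} in $W_e\cap W_v$. All these $2N$ sites are
distinct. Put $P=\sum_e|W_e|$ and $Q=\ell^k+1>P$. We create the following agents.
\begin{itemize}[leftmargin=5ex]
\item Each vertex $v$ has $Q$ agents on $W_v$, at least one on each site, with
values $(2\rho+1,0)$. For each edge $e=(u,v)$, one agent of $v$ at the end of $e$
has the values $(2\rho+1,1)$ instead. She is the \emph{relay} of~$e$.
\item Each edge $e$ has one agent on each site of $W_e$, with values
$(0,2\rho+1)$.
\item There are $P$ \emph{padding agents} with values $(1,0)$, one on each site
of $\bigcup_eW_e+(\ell+r)\ve e_1$.
\item At the start of each edge there is a \emph{chooser} with values $(Y,Y)$.
\item At the site $(2\ell+2r,1,\dots,1)$ there are $2Z-N-J$ \emph{pool agents}
with values $(Y,Y)$.
\end{itemize}
Here $J=\kappa Q+P$, and $Z$ is one more than the number of agents outside the
pool. Since $Z>N+J$, the pool has more than $Z$ agents. All sites lie in $[L]^k$
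for $L=2\ell+2r$, and we take
\[
Y=1+2\max_{\alpha,\beta\in[L]^k}\varphi(\beta-\alpha)=2^{O(L)} .
\]
The agents of the first three kinds are \emph{local}. Each of them strictly
prefers one color. A local agent is \emph{active} if she holds a token.

\begin{lemma}\label{lem:vc}
A good token allocation exists if and only if $G$ has a vertex cover of size at
most~$\kappa$.
\end{lemma}

\begin{proof}
Take a good allocation. By efficiency all $2Z$ tokens are allocated.
By~\eqref{eq:local} and the choice of~$Y$, each chooser and each pool agent has
at least as many tokens as any other agent. As the pool has more than $Z$ agents,
nobody has two tokens. So each chooser and each pool agent has exactly one, and
exactly $J$ local agents are active. Fewer than $Z$ tokens lie outside the pool,
so both colors occur in it. Hence every active agent holds her preferred color,
since otherwise a swap with a pool agent would be a Pareto improvement.

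By~\eqref{eq:local}, an agent of a vertex or of an edge is active whenever a
token of her preferred color lies on her site or on an adjacent one. Since wires
are connected, the agents of one vertex or one edge are all active or all
inactive. Let $C$ be the set of vertices whose agents are active. From
$|C|Q\le J<(\kappa+1)Q$ we get $|C|\le\kappa$. Consider an edge $e=(u,v)$. If its
chooser holds red, then $u\in C$. If she holds blue, then the agents of $e$ are
active, so a blue token lies on the site of the relay of~$e$.
By~\eqref{eq:local} the relay is active, and $v\in C$. Thus $C$ is a vertex
cover.

Conversely, let $C$ be a vertex cover, which we may take to have size
exactly~$\kappa$. Give a red token to each agent of each vertex in~$C$. For an
edge $e=(u,v)$ with $u\in C$, give a red token to the chooser. For an edge
$e=(u,v)$ with $u\notin C$, give a blue token to the chooser and to each agent
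of~$e$. Give red tokens to so many padding agents that exactly $J$ local agents
are active. We have used fewer than $Z$ tokens, and exactly one token remains for
each pool agent.

Every token goes to an agent who likes its color best. So the allocation
maximizes $\sum_a\vtau_a\cdot\vt_a/\|\vtau_a\|$ and is Pareto-efficient. Agents
with a token satisfy~\eqref{eq:local}, as nobody has two. For an inactive agent,
tokens on far sites do not violate~\eqref{eq:local}, because
$2\rho+1<2(\rho+1)$. There are three kinds of inactive agents.
\begin{itemize}[leftmargin=5ex]
\item For an agent of a vertex $v\notin C$, all red tokens are far: they lie on
wires of vertices in $C$, with padding agents, or in the pool. A blue token
matters only if the agent is the relay of an edge $e=(u,v)$ and the token lies on
her own site. It could only belong to an agent of~$e$. But $u\in C$, so the
agents of $e$ are inactive.
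\item An inactive agent of an edge $e$ values only blue. The chooser of $e$ holds
red, so all blue tokens lie on other edge wires or in the pool. They are far.
\item A padding agent is alone on her site, and she values a token at
most~$1$, which is less than $2\varphi(\alpha)$ for every $\alpha\ne0$.
\end{itemize}
Hence~\eqref{eq:local} holds for all agents.
\end{proof}

\paragraph{Completing the Proof of Theorem~\ref{thm:hard}.}
We have $k-1=m-5$, and so $L=O(N^{1/(m-5)})$. Lemmas~\ref{lem:simulate}
and~\ref{lem:vc} produce in polynomial time an instance of \EEF{} that is
equivalent to $(G,\kappa)$. This proves~(i). The instance has
$\log^{m-5}\Delta=O(L^{m-5})=O(N)$, so an algorithm as in~(ii) would solve
\textsc{Vertex Cover} in $2^{o(N)}$ time. In unary the instance has length
$2^{O(L)}$. For $m\ge7$ it can be written down in $2^{o(N)}$ time, and (iii)
follows in the same way.\qed

\section{Generalizing Our Approach}\label{sec:general}

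\paragraph{Items That Must Be Allocated.}
When items can be chores, one usually admits only allocations with empty
leftover, both as solutions and as Pareto improvements. Lemmas~\ref{lem:pieces}
to~\ref{lem:cluster} remain valid in this model, with the index~$0$ omitted from
Lemma~\ref{lem:trunc}. We discarded items only in the last step of the proof of
Theorem~\ref{thm:menu}. Without that step we count all $O(\log^m\Delta)$ level
vectors. Hence, for fixed~$m$ and any mixture of goods and chores, menus of size
$O(\log^m\Delta)$ suffice, and the algorithm (with the leftover set to zero) runs
in $2^{O(\log^{m+1}\Delta)}\cdot\poly(|I|)$ time. The lower bounds are unchanged,
because in their instances all utilities are non-negative and each item type is
valued positively by somebody.

\paragraph{Convex Utilities and Optimization.}
If we measure by $M$ instead of $\Delta$, then additivity can be weakened to
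convexity. This covers, for example, maxima of additive functions.

\begin{proposition}\label{prop:convex}
Fix $m$. Suppose that each agent $a$ has a convex utility function
$u_a\colon\R_{\ge0}^m\to\R$ whose values on bundles are rational and computable
in polynomial time. Then every profile of an EEF allocation is attained by an EEF
allocation with at most $(2\log M+4)^m$ different bundles. All these profiles,
each with an EEF allocation attaining it, can be listed in
$2^{O(\log^{m+1}M)}\cdot\poly(|I|)$ time.
\end{proposition}

\begin{proof}
Define levels with $\Gamma=M+1$, so that at most $\log M+2$ of them occur. Let
$\vx$ be a balanced EEF allocation, and let $\vx_a$ and $\vx_b$ have the same
levels. Then $2\vx_a-\vx_b$ and $2\vx_b-\vx_a$ are bundles with sum
$\vx_a+\vx_b$. Convexity and envy-freeness give
\[
u_a(2\vx_a-\vx_b)\ \ge\ 2u_a(\vx_a)-u_a(\vx_b)\ \ge\ u_a(\vx_a),
\]
and symmetrically for~$b$. Efficiency forces equality throughout. A convex
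function that has the same value at both ends of a segment and at its midpoint is
constant on the segment. So $u_a$ and $u_b$ are constant between $\vx_a$
and~$\vx_b$. By convexity, nobody values $(\vx_a+\vx_b)/2$ above both bundles. As
in Theorem~\ref{thm:menu}, at most $2^m$ different bundles share a level vector.

To list the profiles, try all menus of the stated size with bundles in
$\{0,\dots,M\}^m$. For each menu, dynamic programming over the agents and the
remaining supply decides whether everybody can get a favorite bundle from it. A
second dynamic program of the same kind decides whether the resulting profile is
dominated.
\end{proof}

In particular, the number of EEF profiles is bounded independently of~$n$. Within
the same running time one can maximize any polynomial-time computable function of
the profile, such as utilitarian or Nash welfare, over all EEF allocations.

\section{Conclusion}\label{sec:concl}

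For a fixed number of item types, envy-freeness and Pareto-efficiency together
confine any number of additive agents to a menu of size polylogarithmic
in~$\Delta$, up to ties. This makes \EEF{} solvable in quasi-polynomial time
whenever the utilities or the multiplicities are unary. From seven item types on,
ETH rules out polynomial time even in that case.

Several questions remain open. Under ETH the optimal exponent of $\log\Delta$
lies between $m-5$ and~$m$, and we have not determined it. We have also not
settled whether the unary problem is polynomial-time solvable for two to six item
types. With both encodings binary we prove NP-hardness, and it is natural to ask
whether a constant number of item types already gives $\Sigma_2^p$-completeness.
Finally, Lemma~\ref{lem:reflect} needs exact envy-freeness. It would be
interesting to know whether efficient allocations that are envy-free up to one
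item, or up to any item, also admit small menus.

\end{document}
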